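# The price of nuisance parameters in irregular models: a barrier for Hellinger minimax bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regular parametric model, pairwise Hellinger distances determine the local asymptotic minimax (LAM) constant. The generalized van Trees inequality of Takatsu and Kuchibhotla (2024) recovers that constant. It also covers irregular models, whose squared Hellinger distances are of order $\|h\|^\alpha$ with $\alpha<2$. For one coordinate of a $d$-dimensional parameter it gives the rate $n^{-2/\alpha}$, with a constant free of $d$. We determine, up to a logarithm, how far this can be from the true constant. For every $\alpha\in(0,2)$ and $d\ge2$ we construct two IID models of this kind with identical pairwise Hellinger distances. At every parameter value, the LAM constant for the first coordinate is at most $C_\alpha$ in one model and at least $c_\alpha d^{2/\alpha}/\log d$ in the other. The classical upper bound for the whole parameter vector is of order $d^{2/\alpha}$, so the exponent is sharp. In the second model, every lower bound computed from pairwise Hellinger distances loses a factor of order at least $d^{2/\alpha}/\log d$.

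*Keywords:* van Trees inequality, Hellinger distance, Local asymptotic minimax theorem, Irregular statistical models, Nuisance parameters

## 1 Introduction

Efficiency theory rests on the principle of Stein (1956) that a smooth real functional is as hard to estimate in the full model as along its least favorable line. In a regular parametric model, nuisance parameters therefore matter only through the Fisher information, which can be read off the Hellinger distances.

Takatsu and Kuchibhotla (2024), henceforth TK, give a lower bound in terms of Hellinger distances that needs no Fisher information. It yields the exact constant in regular models and the correct power of $n$ in irregular ones. We ask whether a refinement of it could give the correct constant in irregular models, even up to a factor independent of the dimension. It cannot, and we find the size of the unavoidable loss up to a logarithm.

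### 1.1 Summary of main results

Suppose that $H^2(P_\theta,P_{\theta+h})$ is asymptotic to a homogeneous function $\Psi(h)$ that is comparable to $\|h\|^\alpha$ with constants free of $d$. Classical arguments show that the LAM constant for the first coordinate of $\theta\in\mathbb R^d$ lies between $c$ and $Cd^{2/\alpha}$. The lower end is Lemma 10 of TK. The upper end is the cost of estimating all of $\theta$.

One might expect a single coordinate to cost at most a fraction $1/d$ of the total. This would give the exponent $2/\alpha-1$, which vanishes in the regular case $\alpha=2$. Theorem 1 refutes this expectation. For each $\alpha<2$ it gives two models with the same Hellinger distances such that, at every point,
$$
\text{LAM constant of the first}\le C,\qquad
\text{LAM constant of the second}\ge c\,\frac{d^{2/\alpha}}{\log d}.
$$
The worst-case exponent of $d$ is thus $2/\alpha$. It tends to $1$ as $\alpha\uparrow2$, whereas it is $0$ for regular models. Proposition 2 shows that the chi-squared bound of TK suffers the same loss in the second model.

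### 1.2 Motivation

#### 1.2.1 Hellinger distances as a substitute for information

Hellinger lower bounds for irregular models go back to Le Cam (1973) and Ibragimov and Has'minskii (1981). Lin, Martin and Yang (2019) treat $\Psi$ as a directional information and use it to choose experimental designs. For linear functionals on convex models, two-point bounds are tight up to constants under mild conditions (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). These results suggest that $\Psi$ might take over the role of the Fisher information. Refinements of the van Trees inequality that require the Fisher information, such as Young (2026), do not address this question.

#### 1.2.2 Existing failures of two-point bounds

Ritov and Bickel (1990) show that information bounds can be unattainable in infinite-dimensional models. Compton and Valiant (2025) construct, for each $n$, a univariate location family in which the two-point rate is unattainable. Our models are finite-dimensional and do not change with $n$.

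The closest phenomenon we know occurs in boundary models, where $\alpha=1$ (Reiß and Selk, 2017, Theorem 2.6, and the earlier work cited there). In its simplest form, one estimates $\sum_j\theta_j$ from $d$ independent $\mathrm{Unif}(0,\theta_j)$ samples. Bayes risks add over the coordinates, so the two-point bound loses a factor $d$. At $\alpha=1$ our loss is $d^2/\log d$, and it applies to every bound based on pairwise Hellinger distances.

Several of our tools are borrowed. The scale mixture in Section 4.1 follows Schoenberg (1938). Hiding a signal in periodic functions of unknown linear projections resembles the continuous learning-with-errors problem (Bruna et al., 2021). Lemma 2 combines the truncated second moment method (Ingster and Suslina, 2003) with truncation of the information density (Han and Verdú, 1993). The main new ingredient is Lemma 1, which conceals a parameter without changing any Hellinger distance.

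**Organization.** Section 2 gives background, and Section 3 states the results. Section 4 constructs the models, and Section 5 gives the testing bound used to analyze them. Section 6 concludes. Proofs are in the Supplement.

**Notation.** We write $\theta=(x,y)\in\mathbb R\times\mathbb R^m$ with $m=d-1$. The functional is $\psi(\theta)=x$, and $y$ is the nuisance parameter. Norms are Euclidean or Hilbert norms. The affinity is $\rho(P,Q)=\int\sqrt{dP\,dQ}$, and $H^2=2-2\rho$, so that $\mathrm{TV}\le H$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line.

## 2 Setup and background

### 2.1 Preliminaries

We observe $n$ IID draws from $P_\theta$. We use a uniform version of the hypothesis in Lemma 10 of TK.

**(A)** As $s,t\to\theta_0$, we have $H^2(P_s,P_t)=\Psi(t-s)(1+o(1))$. The function $\Psi$ is positively homogeneous of degree $\alpha$, and $\kappa^{-1}\|h\|^\alpha\le\Psi(h)\le\kappa\|h\|^\alpha$.

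Define
$$
\underline{\mathcal M}=\liminf_{K\to\infty}\,\liminf_{n\to\infty}\,\inf_T\sup_{\|\theta-\theta_0\|<Kn^{-1/\alpha}}n^{2/\alpha}\,\mathbb E_\theta|T-\psi(\theta)|^2 ,
$$
and define $\overline{\mathcal M}$ in the same way with upper limits. In a regular model $\Psi(h)=h^\top\mathcal Ih/4$, where $\mathcal I$ is the Fisher information. The LAM constant is then $(\mathcal I^{-1})_{11}\le\kappa/4$ in every dimension.

Our models are built from two kinds of observation.

- A *Gaussian observation with signal $G$*, for $G$ in a separable Hilbert space, consists of the coordinates of $2G$ in an orthonormal basis plus independent $N(0,1)$ errors.
- A *Poisson observation with signal $f$*, for $f$ positive and square integrable, is a Poisson process with intensity $f^2$.

The following formulas are standard:
$$
\begin{aligned}
\text{Gaussian:}\quad&\rho=e^{-\|G-\tilde G\|^2/2},&&\mathrm{KL}=2\|G-\tilde G\|^2,\\
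\text{Poisson:}\quad&\rho=e^{-\|f-\tilde f\|^2/2},&&\mathrm{KL}\le\int(f^2-\tilde f^2)^2/\tilde f^2 .
\end{aligned}\tag{1}
$$
Under the zero signal, the product of the likelihood ratios of two Gaussian observations has mean $e^{4\langle G,\tilde G\rangle}$. By sufficiency, $n$ copies of a countable independent family of such observations are equivalent to one copy with every signal multiplied by $\sqrt n$.

### 2.2 Known bounds

**Proposition 1 (classical).** *Under (A),*
$$c\le\underline{\mathcal M}\le\overline{\mathcal M}\le Cd^{2/\alpha},$$
*where $c$ and $C$ depend only on $\alpha$ and $\kappa$. The upper bound also holds for estimating $\theta$ under the loss $\|T-\theta\|^2$.*

We next recall the mixture bounds of TK. Take a prior $Q$, a shift $h$, and a diffeomorphism $\varphi$ from $\mathbb R^d$ onto the parameter set. Put
$$
d\mathbb P_h=dP^n_{\varphi(t+h)}\,dQ(t+h),\qquad \delta(t)=\psi(\varphi(t+h))-\psi(\varphi(t)),
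$$
and let $M=\int\delta\,d\mathbb P_h$ and $W=\int\delta^2d\mathbb P_h<\infty$. Theorems 6 and 7 of TK bound the minimax risk from below by, respectively,
$$
\left[\frac{|M|}{\sqrt{X_\lambda}}-\sqrt{\lambda W}\right]_+^2
\quad\text{and}\quad
\left[\frac{|M|}{2H(\mathbb P_0,\mathbb P_h)}-\sqrt W\right]_+^2. \tag{2}
$$
Here $\lambda\in[0,1)$ and $X_\lambda=\int(d\mathbb P_h-d\mathbb P_0)^2/(\lambda\,d\mathbb P_h+(1-\lambda)\,d\mathbb P_0)$.

## 3 A barrier for Hellinger lower bounds

**Theorem 1.** *For every $\alpha\in(0,2)$ there are positive constants $\kappa,c,C$ with the following property. For every $d\ge2$ there are models $\{P^{\rm easy}_\theta\}$ and $\{P^{\rm hard}_\theta\}$, indexed by $\theta\in\mathbb R^d$, such that:*

1. *Both satisfy (A) at every point with the same $\Psi$, and for all $s,t$,*
$$\rho(P_s^{\rm easy},P_t^{\rm easy})=\rho(P_s^{\rm hard},P_t^{\rm hard})=e^{-\Psi(t-s)/2}.$$
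2. *Within each model, all distributions are mutually absolutely continuous.*
3. *At every $\theta_0\in\mathbb R^d$,*
$$\overline{\mathcal M}^{\rm easy}\le C\qquad\text{and}\qquad\underline{\mathcal M}^{\rm hard}\ge c\,\frac{d^{2/\alpha}}{\log d}.$$

By Proposition 1, the easy model has the smallest possible order of risk. The hard model is within a factor of order $\log d$ of the largest.

Call a minimax lower bound a *Hellinger bound* if it is valid for all IID models and depends on the model only through $(s,t)\mapsto H(P_s,P_t)$. Examples are the second bound in (2), optimized over $Q,h,\varphi$, the bounds based on the Hellinger modulus, and the bound of Weiss and Weinstein (1985) with exponent $1/2$ and any number of test points. A Hellinger bound takes the same value in both models, which gives the following.

**Corollary 1.1.** *In the hard model, no Hellinger bound yields a LAM constant larger than $C$. Every such bound falls short of the true constant by a factor of at least $c\,d^{2/\alpha}/\log d$.*

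The first bound in (2) is not a Hellinger bound, so we treat it directly.

**Proposition 2.** *In any model, both quantities in (2) are at most*
$$
\Xi_n=\sup_{s,t:\,\psi(s)\ne\psi(t)}\frac{|\psi(s)-\psi(t)|^2\,\rho(P^n_s,P^n_t)}{2\{1-\rho(P^n_s,P^n_t)\}} .
$$
*In the models of Theorem 1, $\Xi_n\le Cn^{-2/\alpha}$ for all $n$ and $d$.*

**Remark 1 (Least favorable submodels).** By Proposition 1, every $k$-dimensional affine submodel of the hard model has LAM constant at most $Ck^{2/\alpha}$. Lines therefore have bounded constants. An affine submodel as hard as the full model must have dimension at least $c\,d/(\log d)^{\alpha/2}$.

## 4 Construction of the two models

### 4.1 The common geometry and the easy model

Since $\alpha<2$, we can fix $\gamma\in(0,1)$ and $\beta$ with
$$
\max(0,\alpha+2\gamma-1)<\beta<\alpha/2. \tag{3}
$$
Put $a=\alpha+2\gamma<2$. Let $\phi(v)=\max(1-|v|,0)$ and $w(v)=\int\phi(u)\phi(u-v)\,du$. The function $w$ is even, twice continuously differentiable and zero outside $(-2,2)$. It satisfies $0\le w\le w(0)=2/3$ and $|w''|\le2$.

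Let $\zeta\sim N(0,I_m)$ and $\vartheta\sim\mathrm{Unif}[0,2\pi]$ be independent. For $\tau\ge0$, regard
$$\Gamma_\tau(y)=\sqrt2\cos(\sqrt\tau\langle\zeta,y\rangle+\vartheta)$$
as a unit vector in $L^2(\zeta,\vartheta)$. Then $\langle\Gamma_\tau(y),\Gamma_\tau(y')\rangle=e^{-\tau\|y-y'\|^2/2}$.

Let $\varepsilon\in(0,1]$ be the constant of Lemma 1 below. On triples $(u,\ell,\tau)\in\mathbb R\times(0,\infty)\times[0,\infty)$, define $\mu=\pi(d\tau)\,\mu_\tau(du,d\ell)$, where
$$
\pi=\varepsilon\delta_0+\gamma\tau^{\gamma-1}d\tau,\qquad
\mu_0=\ell^{\alpha-2}du\,d\ell,\qquad
\mu_\tau=\ell^{a-2}1\{\tau\ell^2\le1\}\,du\,d\ell\quad(\tau>0).
$$
For a set $E$ of triples, put
$$
\Phi_\theta(u,\ell,\tau)=\phi\Big(\frac{x-u}{\ell}\Big)\Gamma_\tau(y),\qquad
D_E(\theta,\theta')=\int_E\|\Phi_\theta-\Phi_{\theta'}\|^2d\mu .
$$
Integrate over $u$ and substitute $s=\tau\ell^2$. This shows that the integral over all triples is $\Psi(\theta-\theta')$, where
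$$
\Psi(x,y)=2\int_0^\infty\!\!\int_{[0,1]}\Big[w(0)-w(x/\ell)e^{-s\|y\|^2/(2\ell^2)}\Big]\pi(ds)\,\ell^{\alpha-1}d\ell. \tag{4}
$$
The function $\Psi$ is homogeneous of degree $\alpha$. The bracket lies between $0$ and $\min(1,\|\theta\|^2/\ell^2)$. If $\ell\le\|\theta\|/4$, then $|x|\ge2\ell$ or $\|y\|\ge2\ell$, so the bracket is at least $w(0)(1-e^{-1})$ for $s\ge1/2$. Hence $\Psi$ obeys the bounds in (A), with $\kappa$ depending only on $\alpha$.

The **easy model** is the Gaussian observation with signal $\Phi_\theta-\Phi_0$.

### 4.2 A block that conceals a sign

For $\Lambda\ge2$, let
$$B=\{(u,\ell,\tau):\Lambda^{-1}\le\ell\le\Lambda,\ |u|\le2\Lambda\}.$$
This block carries almost all of the distance between $(1,y)$ and $(-1,y)$:
$$
D_{B^c}\big((1,y),(-1,y)\big)=2(1+\varepsilon)\int_{\ell\notin[1/\Lambda,\Lambda]}\{w(0)-w(2/\ell)\}\ell^{\alpha-1}d\ell\le C(\Lambda^{-\alpha}+\Lambda^{\alpha-2}). \tag{5}
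$$
We now realize the distances $D_B$ by a different experiment.

**Lemma 1.** *There are positive constants $\varepsilon\le1$, $\tau_0<1/4$, $\Lambda_0\ge2$ and $C_0$, depending only on $\alpha$, with the following property. For all $m\ge1$ and $\Lambda\ge\Lambda_0$ there exist a finite measure $\nu$, a probability measure $\nu'$, bounded positive functions $f_\theta(\omega,\omega')\in L^2(\nu\otimes\nu')$, and Hilbert-valued maps $G_\theta,G'_\theta$ satisfying (i)–(iv). Write*
$$F_\theta(\omega)=\int f_\theta^2\,d\nu',\qquad p_\theta=f_\theta^2/F_\theta,\qquad\sigma(y,y')=e^{-\tau_0\|y-y'\|^2/2}.$$

*(i) $\|f_\theta-f_{\theta'}\|^2+\|G_\theta-G_{\theta'}\|^2+\|G'_\theta-G'_{\theta'}\|^2=D_B(\theta,\theta')$ for all $\theta,\theta'$.*

*(ii) $f_{(x,y)}\le3f_{(x,y')}$ for all $x,y,y'$.*

*(iii) $F_{(1,y)}=F_{(-1,y)}$, $\ \int F_{(1,y)}\,d\nu\le C_0$ and $G_{(1,y)}=G_{(-1,y)}$ for all $y$.*

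*(iv) For $x=\pm1$ and all $y,y',\omega$,*
$$
\int p_{(x,y)}\,p_{(x,y')}\,d\nu'\le1+2\sigma(y,y'),\qquad
\langle G'_{(x,y)},G'_{(x,y')}\rangle\le C_0\,\sigma(y,y').
$$

Call $\omega$ the location of a Poisson point and $\omega'$ its mark. By (iii), the sign of $x=\pm1$ affects only the marks and $G'$. By (iv), these components decorrelate quickly in $y$, so they resemble noise until $y$ has been located.

### 4.3 The hard model

Choose $\Lambda=\Lambda(\alpha,d)\ge\Lambda_0$ so large that the right side of (5) is at most $1/(100m)$. For each integer $j\ge1$ and each odd multiple $z$ of $2^{-j}$, put
$$
\Delta_z=\frac{2^{-j}}{5\Lambda^3},\qquad
\theta^z=\frac{(x-z,\,y)}{\Delta_z},\qquad
B_z=\{\Delta_z/\Lambda\le\ell\le\Lambda\Delta_z,\ |u-z|\le2\Lambda\Delta_z\}.
$$
The substitution $(u,\ell,\tau)\mapsto(z+\Delta_zu,\Delta_z\ell,\tau/\Delta_z^2)$ gives
$$
D_{B_z}(\theta,\theta')=\Delta_z^\alpha D_B(\theta^z,\theta'^z), \tag{6}
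$$
and the same identity holds for the complements.

The sets $B_z$ are disjoint. To see this, let $z\ne z'$ with $\Delta_{z'}\le\Delta_z$. If the two ranges of $\ell$ meet, then $\Delta_z\le\Lambda^2\Delta_{z'}$. The two half-widths in $u$ then sum to at most $4\Lambda^3\Delta_{z'}$, whereas $|z-z'|\ge5\Lambda^3\Delta_{z'}$.

One observation from the **hard model** consists of the following independent components:

- for each $z$, a Poisson observation with signal $\Delta_z^{\alpha/2}f_{\theta^z}$;
- for each $z$, Gaussian observations with signals $\Delta_z^{\alpha/2}G_{\theta^z}$ and $\Delta_z^{\alpha/2}G'_{\theta^z}$;
- a Gaussian observation whose signal is $\Phi_\theta-\Phi_0$ restricted to the complement of $\bigcup_zB_z$.

## 5 A testing bound with side information

We will test $x=z+\Delta_z$ against $x=z-\Delta_z$ with $y$ random. The components that say almost nothing about the sign still reveal part of $y$. We therefore condition on them before taking second moments.

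**Lemma 2.** *Let $m\ge200$, and let $Y$ be uniform on a ball of radius $r$ in $\mathbb R^m$. Let $(S,U)$ be data with mutual information $I(Y;S)\le m/100$. Suppose that, given $S$ and $Y=y$, the variable $U$ has density $L_y$ with respect to a probability kernel $\mathsf K(\cdot\mid S)$. Suppose also that, on an event determined by $S$ of probability at least $0.99$,*
$$
\int L_yL_{y'}\,d\mathsf K\le
\begin{cases}e^{m/3}&\text{for all }y,y',\\ 1+1/m&\text{if }\|y-y'\|>r/e.\end{cases}
$$
*Then $\mathrm{TV}\big(\mathrm{Law}(S,U),\ \mathrm{Law}(S)\otimes\mathsf K\big)\le1/10$.*

## 6 Concluding remarks

Under (A), the worst-case LAM constant for one coordinate is $d^{2/\alpha+o(1)}$, for every $\alpha\in(0,2)$ and every sufficiently large fixed $\kappa$. The dimension-free order in Lemma 10 of TK nevertheless cannot be improved under its hypotheses. A sharp efficiency theory for irregular models must use more than pairwise Hellinger distances.

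We do not know whether the factor $\log d$ can be removed. Our $\Psi$ is comparable to $\|h\|^\alpha$ but is not a multiple of it, and we make no claim about the exactly isotropic case. Finally, the models were built for this purpose. It would be useful to find structural conditions under which the smaller exponent $2/\alpha-1$ holds.

## References

- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
- Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.
- Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
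- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.
- Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* 49.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
- Lin, Y., Martin, R. and Yang, M. (2019). On optimal designs for non-regular models. *Ann. Statist.* 47.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23.
- Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.
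- Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44.
- Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.* 1.
- Takatsu, K. and Kuchibhotla, A. K. (2024). Generalized van Trees inequality: Local minimax bounds for non-differentiable functionals and irregular statistical models. arXiv:2405.06437.
- Weiss, A. J. and Weinstein, E. (1985). A lower bound on the mean-square error in random parameter estimation. *IEEE Trans. Inform. Theory* 31.
- Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.

## Supplement A: Proof of Lemma 1

Let $\mathcal H_\tau$ be the $L^2$ space of $\mu_\tau$ restricted to $\{\Lambda^{-1}\le\ell\le\Lambda,\ |u|\le2\Lambda\}$, and let $V_\tau(x)=\phi((x-u)/\ell)\in\mathcal H_\tau$. On the layer $\tau$ of $B$ we have $\Phi_\theta=V_\tau(x)\otimes\Gamma_\tau(y)$.

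Put $a_0=\alpha$, $a_\tau=a$ for $\tau>0$, and $J_\tau=\{\ell\in[\Lambda^{-1},\Lambda]:\tau\ell^2\le1\}$. If $|x'|\le1$, the restriction on $u$ does not cut the support of $V_\tau(x')$. Hence, for every $x$ and every bounded function $b(\ell)$,
$$
\langle V_\tau(x),bV_\tau(x')\rangle=\int_{J_\tau}w\Big(\frac{x-x'}{\ell}\Big)b(\ell)\,\ell^{a_\tau-1}d\ell. \tag{7}
$$
The constants in Steps 1–3 do not depend on $\varepsilon$, $\Lambda$ or $m$.

**Step 1: the directions that carry the sign.** Let $0\le\tau\le1$. Then $[1/2,1]\subset J_\tau$, so
$$\|V_\tau(1)-V_\tau(-1)\|^2\ge2w(0)\int_{1/2}^1\ell\,d\ell=\tfrac12 .$$
Let $e_\tau$ be the unit vector along this difference, and put $g_\tau(x)=\langle V_\tau(x),e_\tau\rangle$. By (7), $g_\tau$ is odd and vanishes for $|x|\ge3\Lambda$.

The function $w(s-t)-w(s+t)$ vanishes on both axes. It is bounded, as are its first derivatives and its mixed second derivative. Its absolute value is therefore at most $C\min(|s|,1)\min(|t|,1)$. Using $\min(|s|,1)\le|s|^\beta$, we obtain
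$$
|g_\tau(x)|\le C|x|^\beta\int_0^\infty\ell^{a_\tau-\beta-1}\min(1,1/\ell)\,d\ell .
$$
The integral converges because $a_\tau-1<\beta<a_\tau$ by (3). In view of the support of $g_\tau$, there is a constant $C_1$ such that
$$
|g_\tau(x)|\le C_1\min(|x|/2,\Lambda)^\beta. \tag{8}
$$

**Step 2: an envelope of small norm.** Put $K_1=500C_1\beta/w(0)$. Since $2\beta<\alpha$, we can choose $\ell_0\ge1$ with
$$K_1^2w(0)\int_{\ell_0}^\infty\ell^{2\beta-\alpha-1}d\ell\le\tfrac12 .$$
Set $\Lambda_0=\max(2,\ell_0)$ and $K_0=\max(K_1,500C_1\ell_0^\beta)$. Define
$$
k(x)=K_0+K_1\int_{\ell_0}^\Lambda\{w(0)-w(x/\ell)\}\ell^{\beta-1}d\ell,\qquad
v=K_1\ell^{\beta-\alpha}1\{\ell\ge\ell_0\}V_0(0).
$$
By (7), $\|v\|^2\le1/2$ and $k(x)+\langle V_0(x),v\rangle$ is constant in $x$. Since $k$ is even, $v\perp e_0$.

We have $w(x/\ell)=0$ for $\ell\le|x|/2$, so $k(x)\ge500C_1\min(|x|/2,\Lambda)^\beta$. We also have $w(0)-w(1/\ell)\le\ell^{-2}$, so $k(1)\le K_0+K_1$. Together with (8), this gives, for all $x$ and $\tau\le1$,
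$$
|g_\tau(x)|\le k(x)/500,\qquad k(1)\le2K_0\le2k(x). \tag{9}
$$

**Step 3: two auxiliary directions.** Let $Z_0=w(0)\int_{1/2}^1\ell^{a-1}d\ell\ge1/4$. For $\tau\in[1/4,3/4]$, put
$$
v^\pm=Z_0^{-1}1\{1/2\le\ell\le1\}\{V_\tau(1)\pm V_\tau(-1)\},\qquad E_\pm(x)=\langle V_\tau(x),v^\pm\rangle .
$$
By (7), $v^+\perp v^-$ and $\|v^\pm\|^2=2/Z_0\le8$. The functions $E_\pm$ do not depend on $\tau$, and
$$|E_+|\le2,\qquad|E_-|\le1,\qquad E_+(\pm1)=1,\qquad E_-(\pm1)=\pm1 .$$

**Step 4: the Poisson signal.** Put $\tau_0=\varepsilon^{1/\gamma}$, with $\varepsilon$ small enough that $\tau_0<1/4$.

A location is $\omega=(\tau,\zeta,\vartheta)$. The measure $\nu$ is the product of $\pi|_{[0,\tau_0]}$ and the law of $(\zeta,\vartheta)$, so it has mass $2\varepsilon$. A mark is $\omega'=(\tau',\zeta',\vartheta')$. The measure $\nu'$ is the product of $\mathrm{Unif}[1/4,1/2]$ and the law of $(\zeta,\vartheta)$. Write
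$$\xi_y=\sqrt2\cos(\sqrt\tau\langle\zeta,y\rangle+\vartheta),\qquad\eta_y=\sqrt2\cos(\sqrt{\tau'}\langle\zeta',y\rangle+\vartheta'),$$
and define
$$
A_\theta=k(x)+g_\tau(x)\xi_y,\qquad
A'_\theta=\frac{k(1)}{32}E_+(x)-32\,g_\tau(1)E_-(x)\xi_y,\qquad
f_\theta=A_\theta+A'_\theta\,\eta_y .
$$
By (9),
$$
|f_\theta-k(x)|\le k(x)\Big(\frac{\sqrt2}{500}+\frac{\sqrt2}{8}+\frac{128}{500}\Big)<\frac{k(x)}2 .
$$
Thus $f_\theta$ is positive and bounded, and (ii) holds.

Averaging over $\vartheta'$ gives $F_\theta=A_\theta^2+A_\theta'^2$. In particular,
$$
F_{(\pm1,y)}=\{k(1)\pm g_\tau(1)\xi_y\}^2+\{k(1)/32\mp32g_\tau(1)\xi_y\}^2 .
$$
The cross terms cancel, so this does not depend on the sign. It is at most $9K_0^2$. This proves the statements about $F$ in (iii).

Next,
$$
p_\theta=1+\frac{2A_\theta A'_\theta}{F_\theta}\,\eta_y+\frac{A_\theta'^2}{F_\theta}\,(\eta_y^2-1).
$$
Both coefficients are free of $\omega'$ and have absolute value at most one. The three terms have frequencies $0$, $1$ and $2$ in $\vartheta'$. Since $\tau'\ge1/4$,
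$$
\int p_{(x,y)}p_{(x,y')}\,d\nu'\le1+e^{-\|y-y'\|^2/8}+\tfrac12e^{-\|y-y'\|^2/2}\le1+2\sigma(y,y').
$$
This is the first part of (iv).

**Step 5: completing the distances.** The four summands of $f_\theta$ are multiples of $1$, $\xi_y$, $\eta_y$ and $\xi_y\eta_y$. Averaging over $\vartheta$ and $\vartheta'$ shows that summands of different types are orthogonal, even for different values of $\theta$. Write $t=\|y-y'\|^2/2$. Given $(\tau,\tau')$, the product $\xi_y\eta_y\xi_{y'}\eta_{y'}$ has mean $e^{-(\tau+\tau')t}$. Therefore
$$
\begin{aligned}
\langle f_\theta,f_{\theta'}\rangle={}&2\varepsilon k(x)k(x')+\int_{[0,\tau_0]}g_\tau(x)g_\tau(x')e^{-\tau t}\pi(d\tau)\\
&+\sum_\pm E_\pm(x)E_\pm(x')\int_{[1/4,3/4]}q_\pm(\tau)e^{-\tau t}\pi(d\tau).
\end{aligned}\tag{10}
$$
Here $q_+\pi$ is $2\varepsilon\{k(1)/32\}^2$ times the law of $\tau'$. The measure $q_-\pi$ is the convolution of that law with $32^2g_\tau(1)^2\pi(d\tau)|_{[0,\tau_0]}$.

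Both measures have Lebesgue densities at most $C\varepsilon$, and $\pi$ has density at least $\gamma$ on $[1/4,3/4]$. So $0\le q_\pm\le C\varepsilon$, with $C$ independent of $\varepsilon$. We now fix $\varepsilon$ so that also $q_\pm\le1/8$.

Define operators on $\mathcal H_\tau$ by
$$
R_\tau=\begin{cases}
e_0\otimes e_0+2\,v\otimes v,&\tau=0,\\
e_\tau\otimes e_\tau,&0<\tau\le\tau_0,\\
q_+(\tau)\,v^+\otimes v^++q_-(\tau)\,v^-\otimes v^-,&1/4\le\tau\le3/4,\\
0,&\text{otherwise}.
\end{cases}
$$
The orthogonality relations and norm bounds above give $0\le R_\tau\le\mathrm{Id}$.

Recall that $\pi(\{0\})=\varepsilon$, that $\Gamma_0(y)$ does not depend on $y$, and that $k(x)-k(x')=-\langle V_0(x)-V_0(x'),v\rangle$. Hence (10) implies
$$
\|f_\theta-f_{\theta'}\|^2=\int\big\|R_\tau^{1/2}V_\tau(x)\otimes\Gamma_\tau(y)-R_\tau^{1/2}V_\tau(x')\otimes\Gamma_\tau(y')\big\|^2\pi(d\tau).
$$
Let $G_\theta$ and $G'_\theta$ be the restrictions of
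$$\tau\mapsto(\mathrm{Id}-R_\tau)^{1/2}V_\tau(x)\otimes\Gamma_\tau(y)$$
to $\tau\le\tau_0$ and to $\tau>\tau_0$, respectively. They are square integrable against $\pi$ because $\mu(B)<\infty$. Adding their squared increments to that of $f$ proves (i).

For $\tau\le\tau_0$ we have $(\mathrm{Id}-R_\tau)e_\tau=0$. Thus $G_{(1,y)}=G_{(-1,y)}$, which completes (iii).

Finally, (7) gives $\|V_\tau(\pm1)\|^2\le\tau^{-a/2}/a$ for $\tau>0$. So, for $x=\pm1$,
$$
\langle G'_{(x,y)},G'_{(x,y')}\rangle\le\sigma(y,y')\,\frac\gamma a\int_{\tau_0}^\infty\tau^{-1-\alpha/2}d\tau .
$$
This completes (iv), for a suitable $C_0$. ∎

## Supplement B: Proof of Lemma 2

Let $\Pi$ be the law of $Y$, and let $\varpi_S$ be the density with respect to $\Pi$ of the posterior given $S$. Then $\mathbb E\log\varpi_S(Y)=I(Y;S)$. Since $t\log(1/t)\le1$, the positive part of $\log\varpi_S(Y)$ has mean at most $I(Y;S)+1$.

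Let $\Pi'_S$ be the restriction of the posterior to $\{\varpi_S\le e^{m/3}\}$, and let $q_S$ be the mass removed. By Markov's inequality,
$$\mathbb Eq_S\le0.03+3/m .$$
A ball of radius $r/e$ has $\Pi$-mass at most $e^{-m}$, and hence $\Pi'_S$-mass at most $e^{-2m/3}$. On the event in the statement,
$$
\int\Big(\int(L_y-1)\,\Pi'_S(dy)\Big)^2d\mathsf K
=\iint\Big(\int L_yL_{y'}\,d\mathsf K-1\Big)\Pi'_S(dy)\,\Pi'_S(dy')\le\frac1m+e^{-m/3}.
$$
On that event, Cauchy–Schwarz shows that the total variation distance between $\mathrm{Law}(U\mid S)$ and $\mathsf K(\cdot\mid S)$ is at most $q_S+\frac12(1/m+e^{-m/3})^{1/2}$. Averaging over $S$ bounds the required distance by
$$0.01+0.03+\frac3m+\frac12\Big(\frac1m+e^{-m/3}\Big)^{1/2},$$
which is less than $1/10$ for $m\ge200$. ∎

## Supplement C: Proof of Theorem 1

**Parts 1 and 2.** In the easy model, the affinity is $e^{-\Psi/2}$ by (1) and (4). In the hard model, affinities multiply over the components. Lemma 1(i), identity (6) and the disjointness of the sets $B_z$ give the same value. Condition (A) follows because $2-2e^{-\Psi/2}=\Psi(1+o(1))$ as $\Psi\to0$.

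Each component has mutually absolutely continuous laws as $\theta$ varies. By the theorem of Kakutani (1948), countable products of equivalent measures are equivalent whenever the product of their affinities is positive. This proves part 2.

**The easy model.** The layer $\tau=0$ of the observation depends only on $x$. Its affinity is $\exp(-c|x-x'|^\alpha)$, by the calculation leading to (4). Proposition 1, applied to this one-dimensional model, gives $\overline{\mathcal M}^{\rm easy}\le C$.

**The hard model.** For $m<200$, the claim follows from the lower bound in Proposition 1 after decreasing $c$. Let $m\ge200$, and put
$$
r=2e\sqrt{\frac{\log m}{\tau_0}},\qquad
c_0=\min\Big(1,\frac1{1600\kappa},\frac1{612C_0}\Big),\qquad
N_*=\frac{c_0m}{r^\alpha}.
$$
Then $N_*\le c_0m$, and $\sigma(y,y')\le m^{-2}$ whenever $\|y-y'\|>r/e$.

*The two priors.* Fix $\theta_0=(x_0,y_0)$. Consecutive levels $j$ change $\Delta_z^\alpha$ by the factor $2^\alpha<4$. So, for every sufficiently large $n$, there is a level $j$ at which
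$$N:=n\Delta_z^\alpha\in(N_*/4,N_*].$$
Choose $z$ at this level with $|z-x_0|\le2^{-j}$, and write $\Delta=\Delta_z$. Let $Y$ be uniform on the centered ball of radius $r$, and consider the priors given by
$$\theta_\pm=(z\pm\Delta,\ y_0+\Delta Y).$$
They are supported within distance $(5\Lambda^3+1+r)N_*^{1/\alpha}n^{-1/\alpha}$ of $\theta_0$. They therefore lie in the neighborhood defining $\underline{\mathcal M}$ once $K$ exceeds a number that does not depend on $n$.

Replace the sample by one observation with all signals multiplied by $\sqrt n$. In block $z$, the signals are then $\sqrt N$ times $f$, $G$ and $G'$, evaluated at $(\pm1,y_0/\Delta+Y)$.

Let $U$ consist of the marks and the $G'$-observation of block $z$. Let $S$ consist of everything else, including the locations and the $G$-observation of that block.

*The law of $S$ barely depends on the sign.* Fix $Y$. By Lemma 1(iii), the parts of $S$ from block $z$ have the same law under both signs. By (5), (6) and the choice of $\Lambda$, the remaining parts have squared Hellinger distance at most $N/(100m)\le1/100$. Averaging over $Y$ gives
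$$
\mathrm{TV}\big(\mathrm{Law}_+(S),\mathrm{Law}_-(S)\big)\le1/10. \tag{11}
$$

*The information about $Y$ is small.* Fix the sign. If $f\le3\tilde f$, the Poisson divergence in (1) is at most $16\|f-\tilde f\|^2$. By Lemma 1(ii), this applies in every block to two parameters with the same first coordinate. Summing over the components, the divergence of the data at $\theta_\pm$ from the data at $(z\pm\Delta,y_0)$ is at most $16n\Psi(0,\Delta Y)$. Mutual information is at most the mean divergence from any fixed law, so
$$I(Y;S)\le16\kappa Nr^\alpha\le m/100 .$$

*The rest resembles noise.* Under $\mathsf K(\cdot\mid S)$, let the marks be IID from $\nu'$, and let the $G'$-observation be independent with zero signal. This kernel does not depend on the sign.

Given $S$ and the parameter, the actual marks are independent with the densities $p$ of Lemma 1, and they are independent of the $G'$-observation. By Lemma 1(iii) and Markov's inequality, block $z$ has at most $100C_0N$ points with probability at least $0.99$. On that event, Lemma 1(iv) gives, with $\sigma=\sigma(y,y')$,
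$$
\int L_yL_{y'}\,d\mathsf K\le(1+2\sigma)^{100C_0N}e^{4C_0N\sigma}\le e^{204C_0N\sigma}\le e^{m\sigma/3}.
$$
This is always at most $e^{m/3}$. If $\|y-y'\|>r/e$, it is at most $e^{1/(3m)}\le1+1/m$. Lemma 2 therefore applies under each sign.

*Conclusion.* By Lemma 2, (11) and the triangle inequality, the two marginal laws of the data are within total variation distance $3/10$. Any test between them thus has average error probability at least $0.35$.

Apply this to the test that compares an estimator $T$ with $z$. Under the equal mixture of the two priors, $|T-\psi(\theta)|\ge\Delta$ with probability at least $1/3$. Since $n^{2/\alpha}\Delta^2=N^{2/\alpha}$,
$$
\underline{\mathcal M}^{\rm hard}\ge\frac13\Big(\frac{N_*}4\Big)^{2/\alpha}\ge c\,\frac{d^{2/\alpha}}{\log d}.\qquad∎
$$

## Supplement D: Proofs of the propositions

### D.1 Proof of Proposition 1

On a small ball around $\theta_0$, condition (A) gives
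$$
(2\kappa)^{-1}\|s-t\|^\alpha\le H^2(P_s,P_t)\le2\kappa\|s-t\|^\alpha. \tag{12}
$$

For the lower bound, move the first coordinate of $\theta_0$ by $\delta=(8\kappa n)^{-1/\alpha}$. The two product laws have $H^2\le1/4$, so $\mathrm{TV}\le1/2$. Every estimator then has risk at least $\delta^2/16$ at one of the two points.

For the upper bound we use the following theorem of Le Cam (1973) and Birgé (1983, 2006). Let $D\ge1$. Suppose that, for every $r>0$, each Hellinger ball of radius $r$ in the model is covered by $e^D$ balls of radius $r/2$ centered in the model. Then, for each $p\ge1$, some estimator $\hat\theta$ with values in the parameter set satisfies
$$\sup_\theta\mathbb E_\theta H^p(P_{\hat\theta},P_\theta)\le C_p(D/n)^{p/2},$$
where $C_p$ depends only on $p$.

By (12) and the volume bound for Euclidean coverings, the model restricted to the small ball meets this condition with $D=C(\alpha,\kappa)\,d$. Taking $p=4/\alpha$ and using (12) again gives $\mathbb E_\theta\|\hat\theta-\theta\|^2\le C(\alpha,\kappa)(d/n)^{2/\alpha}$ on that ball. ∎

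### D.2 Proof of Proposition 2

We may assume $\Xi_n<\infty$. For distinct densities $p_0,p_1$ with affinity $\rho$, let $\rho'=\int2p_0p_1/(p_0+p_1)\le\rho$, and put
$$
b=\frac12+\frac{p_1-p_0}{2(1-\rho')(p_0+p_1)} .
$$
We have $\int(p_1-p_0)^2/(p_0+p_1)=2(1-\rho')$. It follows that $b$ has mean $0$ under $p_0$ and mean $1$ under $p_1$, and that its two variances sum to $\rho'/\{2(1-\rho')\}$.

Let $b_t$ be this statistic for the pair $P^n_{\varphi(t)},P^n_{\varphi(t+h)}$. Put $Z=\delta(t)b_t$, with $Z=0$ where $\delta(t)=0$. Then
$$
\int Z\,d(\mathbb P_h-\mathbb P_0)=M,\qquad\int Z^2d\mathbb P_0\le\Xi_n,\qquad\int Z^2d\mathbb P_h\le W+\Xi_n .
$$
Two applications of Cauchy–Schwarz give
$$
M^2\le X_\lambda(\lambda W+\Xi_n),\qquad M^2\le2H^2(\mathbb P_0,\mathbb P_h)(W+2\Xi_n).
$$
By subadditivity of the square root, both quantities in (2) are at most $\Xi_n$.

In the models of Theorem 1, $\rho(P_s^n,P_t^n)\le\exp\{-n|\psi(s)-\psi(t)|^\alpha/(2\kappa)\}$. Hence
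$$
\Xi_n\le\sup_{v>0}\frac{v^2}{2\{e^{nv^\alpha/(2\kappa)}-1\}}=Cn^{-2/\alpha},
$$
where the supremum is finite because $\alpha<2$. ∎
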